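\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\usepackage[round]{natbib}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\A}{\mathcal A}
\newcommand{\X}{\mathcal X}
\newcommand{\F}{\mathcal F}
\newcommand{\R}{\mathcal R}
\newcommand{\pr}{\pi_{\rm ref}}
\newcommand{\ps}{\pi^\star}
\newcommand{\Reg}{\operatorname{Reg}}
\newcommand{\fat}{\operatorname{fat}}
\newcommand{\lev}{\operatorname{lev}}
\newcommand{\de}{d_{\rm eff}}
\newcommand{\du}{d_{\rm elu}}
\newcommand{\st}{\mathfrak s}
\newcommand{\ft}{\mathfrak f}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{\textbf{The Minimax Regret of KL-Regularized Contextual Bandits over Convex Classes}}
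\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Known logarithmic regret bounds for KL-regularized contextual bandits multiply the metric entropy of the reward class by its eluder dimension or by $e^{2\eta}$, where $1/\eta$ is the regularization strength. We show that convex classes need neither multiplier. For $d$-dimensional linear rewards and long horizons, the minimax regret is $\Theta(\eta d\log T)$, with no coverage assumption and no dependence on the number of actions. The previous bound was $\widetilde O(\eta d^2)$. More generally, for symmetric convex classes it is $\eta$ times the sum of the star number at scale $1/\eta$ and a critical fat-shattering dimension, up to logarithmic factors in the bound and in the scale. Without convexity, we prove that the product of eluder dimension and entropy is unavoidable. The method extends to general preference feedback, where it gives the near-optimal rate $\widetilde\Theta(\eta d)$ for linear classes.
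\end{abstract}

\section{Introduction}

Language models are commonly fine-tuned by maximizing reward minus $\eta^{-1}$ times the KL divergence to a reference policy \citep{ouyang}. The curvature of this objective makes logarithmic regret possible.

Two kinds of guarantee are known for a class of $N$ reward functions. Optimism gives regret of order $\eta\du\log N$, where $\du$ is the eluder dimension \citep{zhao}. \citet{whw} show that greedy sampling gives order $\eta e^{2\eta}\log N$, up to logarithms in the horizon $T$. They obtain both kinds of bound for preference feedback as well. Each bound is a cost of estimation multiplied by a cost of exploration. Even for linear rewards, one must therefore choose between $\eta d^2$ and $\eta e^{2\eta}d$. Nearly matching bounds are known for multi-armed bandits \citep{ji}, and that work leaves open a $\log T$ gap, the linear case and general function classes. We ask:

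\begin{quote}
\emph{Must the costs of exploration and estimation multiply, and which quantities determine the optimal KL-regularized regret?}
\end{quote}

The costs add for convex classes, and they can multiply otherwise. Our contributions are the following.

\begin{itemize}
\item For every convex class we achieve regret $O(\eta\de\log T)$, where the effective dimension $\de$ is at most $\max\{1,\du\}$. No covering number appears. This gives the exact order for linear contextual bandits and closes the gap for multi-armed bandits (Theorem~\ref{thm:eff}, Corollary~\ref{cor:lin}).
\item We characterize the minimax regret of each symmetric convex class by its star number and its fat-shattering dimension (Theorem~\ref{thm:char}, Corollary~\ref{cor:weak}).
\item We construct nonconvex classes on which every algorithm has regret $\widetilde\Omega(\eta\du\log N)$ (Theorem~\ref{thm:nonconvex}).
\item For convex classes of general preferences we achieve regret $\widetilde O(\eta\de)$ (Theorem~\ref{thm:gp}). Our result for the Bradley--Terry model is partial (Corollary~\ref{cor:bt}).
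\end{itemize}

\begin{table}[h]
\centering\small
\begin{tabular}{lll}
\toprule
Class & Previous upper bounds & This paper\\
\midrule
$K$ arms & $\widetilde O(\eta K\log^2T)$ & $\Theta(\eta K\log T)$\\
Linear rewards & $\widetilde O(\eta d^2)$, $\widetilde O(\eta e^{2\eta}d)$ & $\Theta(\eta d\log T)$\\
Convex rewards & $\widetilde O(\eta\du\log N)$, $\widetilde O(\eta e^{2\eta}\log N)$ & $O(\eta\de\log T)$, and Theorem~\ref{thm:char}\\
Linear preferences & $\widetilde O(\eta d^2)$, $\widetilde O(\eta e^{3\eta}d)$ & $\widetilde\Theta(\eta d)$\\
\bottomrule
\end{tabular}
\caption{Rates for $\eta\ge1$ and long horizons. For infinite classes, $N$ is a covering number. The earlier bounds \citep{ji,zhao,whw} hold with high probability; ours hold in expectation.}
\end{table}

Section~\ref{sec:rel} discusses earlier work and Section~\ref{sec:pre} defines the models. Sections~\ref{sec:rf} and~\ref{sec:pf} treat reward and preference feedback. Complete proofs are in the Appendix.

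\section{Related Work}\label{sec:rel}

\paragraph{Contextual Bandits.}
The product of eluder dimension and entropy goes back to \citet{rvr}. For linear and kernel models with few actions, one factor can be removed by making the design independent of the rewards used for estimation \citep{auer,chu,valko,ruan}. We combine this device with the affine estimators of \citet{donoho}, which exist for every convex class. Mirror descent with bonuses computed from fresh on-policy batches appears in \citet{liu}.

Our effective dimension is the total sensitivity of \citet{ls}, which \citet{wsy} bound by the eluder dimension. The star number comes from active learning \citep{hy}, and \citet{frsx} introduced a scale-sensitive version to study gap-dependent regret. \citet{fr} derive lower bounds for unregularized contextual bandits from fat-shattering.

\paragraph{KL-Regularized Bandits and RL.}
The closest works are \citet{zhao}, \citet{whw} and \citet{ji}. The last proves the lower bound $\Omega(\eta K\log(T/(\eta^2K)))$ for $K$ arms and suggests that an analysis in expectation could close the remaining gap. Corollary~\ref{cor:lin} confirms this. For general preferences \citep{munos}, greedy sampling is analyzed by \citet{wu} and \citet{whw}, with factors exponential in $\eta$, and by \citet{lee} for generalized bilinear models under feature coverage.

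\section{Preliminaries}\label{sec:pre}

\subsection{Notation}
The letters $C,c$ denote positive absolute constants, $L:=\log(eT)$, and $\sigma$ is the logistic function. Contexts are i.i.d.\ from an unknown law $\nu$ on $\X$, which we take countable to avoid measurability issues. The action set $\A$ has $K<\infty$ elements, and $\pr$ has full support. We write
\[
\ip{\pi}{f}:=\E_{x\sim\nu,\,a\sim\pi(\cdot|x)}f(x,a),\qquad
D(\pi\|\rho):=\E_{x\sim\nu}\,{\rm KL}\big(\pi(\cdot|x)\,\|\,\rho(\cdot|x)\big).
\]
For a multiset $S$, let $\|h\|_S^2:=\sum_{z\in S}h(z)^2$, and let $S+z$ be $S$ with one more copy of $z$. We set $0/0=0$.

\subsection{KL-Regularized Contextual Bandits with Reward Feedback}
Under reward feedback (RF), the learner sees $x_t$, draws $a_t$ from its current policy, and observes $R^\star(x_t,a_t)$ plus noise. The noise is drawn independently from a centered $1$-sub-Gaussian law that may depend on $(x_t,a_t)$. This includes rewards in $[0,1]$.

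\begin{assumption}\label{as:rf}
$R^\star$ belongs to a known convex class $\R$ of functions $\X\times\A\to[0,1]$.
\end{assumption}
A nonconvex class may be replaced by its convex hull. Theorem~\ref{thm:nonconvex} shows that nonconvexity can carry an unavoidable cost.

\paragraph{Learning objective.}
Let $J_R(\pi):=\ip{\pi}{R}-\eta^{-1}D(\pi\|\pr)$. The maximizer of $J_{R^\star}$ is $\ps\propto\pr e^{\eta R^\star}$, and the gap of a policy is
\[
G(\pi):=J_{R^\star}(\ps)-J_{R^\star}(\pi)=\eta^{-1}D(\pi\|\ps).
\]
The regret $\Reg_{\rm RF}(T)$ is the sum of the gaps of the policies used in the $T$ rounds.

In the next two definitions, $\F$ is a class of functions $\mathcal Z\to[0,1]$ and $\mathcal H:=\F-\F$.

\begin{definition}[Uncertainty, eluder dimension, effective dimension]
With $\sup\emptyset=0$, let
\[
U^2_{\lambda,\epsilon}(z;S):=\sup\Big\{\frac{h(z)^2}{\lambda+\|h\|_S^2}:\ h\in\mathcal H,\ |h(z)|>\epsilon\Big\},
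\]
\[
\du(T):=\sup_{z_{1:T}}\sum_{t=1}^T\min\{1,U^2_{1,0}(z_t;z_{1:t-1})\},\qquad
\de(T,\epsilon):=\max\Big\{1,\ \sup_{|S|\le T}\sum_{z\in S}U^2_{1,\epsilon}(z;S)\Big\},
\]
and $\de(T):=\de(T,0)$.
\end{definition}
Here $\du$ is the eluder dimension of \citet{zhao} with $\lambda=1$. Uncertainty decreases as $S$ grows, so $\de(T)\le\max\{1,\du(T)\}$ and $\de(3T,\epsilon)\le3\de(T,\epsilon)$.

\begin{definition}[Star number, critical fat-shattering dimension]
The star number $\st(\epsilon)$ is the largest $s$ for which there are $z_1,\dots,z_s\in\mathcal Z$ and $h_1,\dots,h_s\in\mathcal H$ with
\[
|h_i(z_i)|\ge\epsilon,\qquad\sum_{l\ne i}h_i(z_l)^2\le\epsilon^2\qquad\text{for all }i.
\]
The dimension $\fat(\gamma)$ is the largest $k$ for which there are points $z_i$ and levels $l_i$, $i\le k$, such that each $y\in\{\pm1\}^k$ admits $f\in\F$ with $y_i(f(z_i)-l_i)\ge\gamma$ for all $i$. Finally,
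\[
\ft(T):=\max\{k\ge0:\ \fat(\sqrt{k/T})\ge k\}.
\]
\end{definition}

\subsection{KL-Regularized Contextual Bandits with Preference Feedback}
We use the protocol of \citet{whw}. The learner draws $a_t$ from its current policy, picks a second action $b_t$, and observes an independent bit with mean $P^\star(x_t,a_t,b_t)$. Regret is charged to the policy of the first action.

\subsubsection{General Preference Model}
\begin{assumption}\label{as:gp}
$P^\star$ belongs to a known convex class $\mathcal P$ of functions $\X\times\A^2\to[0,1]$ satisfying $P(x,a,b)+P(x,b,a)=1$.
\end{assumption}
The general preference (GP) objective and gap are
\[
J_P(\pi,q):=\ip{\pi\otimes q}{P}-\eta^{-1}D(\pi\|\pr)+\eta^{-1}D(q\|\pr),\qquad
G(\pi):=\tfrac12-\min_qJ_{P^\star}(\pi,q).
\]
The game $J_{P^\star}$ has value $1/2$ and a unique equilibrium $(\ps,\ps)$ \citep{munos}. The regret $\Reg_{\rm GP}(T)$ is again the sum of the gaps.

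\subsubsection{Bradley--Terry Model}
In the Bradley--Terry (BT) model, $P^\star(x,a,b)=\sigma(R^\star(x,a)-R^\star(x,b))$ with $R^\star\in\R$. The regret $\Reg_{\rm BT}(T)$ is defined by the RF gap.

\section{KL-Regularized Contextual Bandits with Reward Feedback}\label{sec:rf}

\begin{algorithm}[t]
\caption{\texttt{RF-LMD} (leverage mirror descent)}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Parameters:} $\kappa=32\eta$, $\theta=\min\{1,\kappa\}$, $M=\lceil72\max\{1,\kappa\}\rceil$, and $\epsilon\in\{0,1/(2\kappa)\}$
\STATE \textbf{Initialize:} $\pi_0=\pr$, $g_0=0$, $\widehat R_0=1/2$, $w_0=\theta$
\FOR{epoch $k=0,1,\dots$}
\STATE Let $V_k(\pi)=J_{\widehat R_k}(\pi)-\ip{\pi}{w_k}$
\FOR{batch $j\in I_k:=\{kM+1,\dots,(k+1)M\}$}
\STATE $\pi_j=\arg\max_\pi\big\{V_k(\pi)+40\theta\ip{\pi}{g_{j-1}}-\frac M\eta D(\pi\|\pi_{j-1})\big\}$
\STATE Play $\pi_j$ for $2^k$ rounds, and let $S_j$ be the multiset of queried points
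\STATE Let $\lev_j(z)=U^2_{1/M,\epsilon}(z;S_j+z)$ and $g_j=\lev_j$
\ENDFOR
\STATE Let $\bar g_k=\frac1M\sum_{j\in I_k}g_j$ and $w_{k+1}=\theta\min\{1,2\bar g_k\}$
\STATE Let $\bar\pi_k$ be the average of the $M$ policies just played
\STATE Compute $\bar R_{k+1}$ from these $M$ batches by Lemma~\ref{lem:point}
\IF{$\epsilon=0$}
\STATE $\widehat R_{k+1}=\bar R_{k+1}$
\ELSE
\STATE Play $\bar\pi_k$ for $M2^k$ extra rounds and compute $\check R_{k+1}$ from them by Lemma~\ref{lem:reg}
\STATE Let $\widehat R_{k+1}$ be $\check R_{k+1}$ clipped pointwise to $[\bar R_{k+1}-\epsilon,\bar R_{k+1}+\epsilon]$
\ENDIF
\ENDFOR
\end{algorithmic}
\end{algorithm}

\paragraph{\texttt{RF-LMD} Algorithm.}
Algorithm~\ref{alg} freezes its reward estimate during each epoch. It penalizes actions that the previous epoch covered poorly, and gives a bonus to actions that the latest batch covered poorly. The update does not require $\nu$:
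\[
\pi_j\ \propto\ \Big(\pi_{j-1}^M\cdot\pr\cdot\exp\big(\eta(\widehat R_k-w_k+40\theta g_{j-1})\big)\Big)^{1/(M+1)}.
\]

\begin{theorem}[Regret without a covering number]\label{thm:eff}
Under Assumption~\ref{as:rf}, for all $\eta>0$ and $T\ge1$, \texttt{RF-LMD} with $\epsilon=0$ satisfies
\[
\E\Reg_{\rm RF}(T)\le C\eta\,\de(T)\log\Big(2+\frac T{\de(T)}\Big).
\]
\end{theorem}

\paragraph{Proof Sketch of Theorem~\ref{thm:eff}.}
There are three steps, and none uses a union bound over functions or actions.

\paragraph{Step 1: Pointwise estimation.}
The queries of an epoch do not depend on the rewards of that epoch, so the following fixed-design result applies. It is a form of the theorem of \citet{donoho}.

\begin{lemma}\label{lem:point}
Let $\F$ be convex and $S$ fixed. Suppose we observe $f^\star\in\F$ on $S$ with independent centered $1$-sub-Gaussian noise. For each $\epsilon\ge0$ there is a $[0,1]$-valued estimator $\bar f$ such that, for every $z$,
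\[
\E\exp\Big(\frac{(|\bar f(z)-f^\star(z)|-\epsilon)_+^2}{8U^2_{1,\epsilon}(z;S)}\Big)\le e.
\]
\end{lemma}

\paragraph{Step 2: Regret decomposition.}
The next policy depends on the estimation errors and may favor actions whose errors are large. The following lemma charges this effect to the divergence from a fixed policy $\rho$. For $\rho=\ps$, that divergence is the regret itself and can be absorbed.

\begin{lemma}\label{lem:com}
Fix $\kappa>0$, a policy $\rho$ with full support, and a function $w$ with values in $[0,1]$. Let $\xi$ be a random function with values in $[-1,1]$ such that, at every point $z$,
\begin{equation}\label{eq:cond}
w(z)=1\qquad\text{or}\qquad\E\exp\big(\kappa\,\xi(z)^2/w(z)\big)\le e.
\end{equation}
Then $\E\sup_\pi\big\{\ip{\pi-\rho}{\xi}-\ip{\pi}{w}-\kappa^{-1}D(\pi\|\rho)\big\}\le\ip{\rho}{w}$.
\end{lemma}
What remains is the optimization error and the uncertainty $\ip{\ps}{w_k}$ of the optimal policy.

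\paragraph{Step 3: Summation over time.}
The mirror descent inequality bounds both remaining terms by the on-policy leverages $\ip{\pi_j}{g_j}$. A batch is i.i.d., so a leave-one-out argument gives $\E\ip{\pi_j}{g_j}=O(\de/2^k)$. Each batch therefore costs $O(\theta\de)$, and each epoch costs $O(\eta\de)$.

\begin{corollary}[Linear rewards]\label{cor:lin}
If $\R$ lies in an affine space of dimension $d$, then \texttt{RF-LMD} with $\epsilon=0$ has $\E\Reg_{\rm RF}(T)\le C\eta d\log(2+T/d)$. For every $d$ there is such a class on which every algorithm has worst-case expected regret at least
\[
c\,\eta d\log\Big(1+\frac{T}{d\max\{1,\eta^2\}}\Big).
\]
Hence the minimax regret is $\Theta(\eta d\log T)$ for $T\ge(2d\max\{1,\eta^2\})^2$.
\end{corollary}
For $K$ arms the upper bound is $O(\eta K\log(2+T/K))$. It matches the lower bound of \citet{ji} when $\eta\ge1$ and $T\ge(\eta^2K)^2$.

\paragraph{The Minimax Regret of a Given Class.}
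As with linear and kernel models, a class $\F$ on $\mathcal Z$ defines the reward classes $\R=\{f\circ\phi:f\in\F\}$, where $\phi:\X\times\A\to\mathcal Z$ is a known feature map. Its minimax regret is
\[
\mathfrak M(\F,\eta,T):=\sup_{\X,\A,\phi,\pr}\ \inf_{\rm algorithms}\ \sup_{\nu,\,f\in\F,\,{\rm noise}}\E\Reg_{\rm RF}(T).
\]
We call $\F$ \emph{symmetric} if $f\in\F$ implies $1-f\in\F$. Every norm ball centered at the constant $1/2$ is symmetric and convex.

\begin{theorem}[Characterization]\label{thm:char}
Let $\F$ be convex.
\begin{enumerate}
\item[(a)] For all $\eta>0$ and $T\ge1$, \texttt{RF-LMD} with $\epsilon=1/(64\eta)$ gives
\[
\mathfrak M(\F,\eta,T)\le C\eta L^2\Big(1+\st\big(\tfrac1{64\eta}\big)+\ft(T)\Big).
\]
\item[(b)] If $\F$ is symmetric, $\eta\ge1$, $\ft(T)\ge2$ and $T\ge\eta^2\st(1/\eta)$, then
\[
\mathfrak M(\F,\eta,T)\ge c\,\eta\Big(L^{-1}\st\big(\tfrac{16L}{\eta}\big)+\ft(T)\Big).
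\]
\end{enumerate}
\end{theorem}

\paragraph{Trade-offs Between Exploration and Estimation.}
The star term is the cost of locating the reward to accuracy $1/\eta$, and it depends on $T$ only through logarithms. Rewards that agree to this accuracy have Gibbs policies within a constant factor of each other. From then on, sampling from the current estimate supplies the right data, and the remaining cost $\eta\ft(T)$ is that of ordinary regression.

Either term can dominate. For $1$-Lipschitz functions on $[0,1]^p$ with $p$ fixed, both $\st(\epsilon)$ and $\fat(\epsilon)$ have order $\epsilon^{-p}$. The regret is then $\widetilde\Theta(\eta T^{p/(p+2)})$ once $T\gtrsim\eta^{p+2}$. For the $\ell_1$ ball of radius $1/2$ on $K$ points, $\st(\epsilon)\asymp K$ for all $\epsilon\le1$, while $\ft(T)\asymp\min\{K,T^{1/3}\}$.

Weak regularization is handled by running the algorithm with a smaller $\eta$. Define $\st_T:=\max\{k\ge0:\st(\sqrt{k/T})\ge k\}$. The horizon condition of Theorem~\ref{thm:char}(b) holds whenever $\eta\le\sqrt{T/(\st_T+1)}$. The next result begins a logarithmic factor above this threshold.

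\begin{corollary}[Weak regularization]\label{cor:weak}
Under Assumption~\ref{as:rf}, expected regret $C\sqrt{\de(T)\,TL\log K}$ is achievable for every $\eta$. Suppose further that $\F$ is symmetric and convex, $\st_T\ge128$ and $\eta\ge16L\sqrt{T/\st_T}$. Then the minimax regret over problems with $K\le T$ lies between $c\sqrt{T\st_T}$ and $CL^2\sqrt{T\st_T}$.
\end{corollary}

Finally, convexity cannot be dropped from Theorem~\ref{thm:eff}. For general classes, the bound of \citet{zhao} cannot be improved by more than logarithmic factors.

\begin{theorem}[Nonconvex classes]\label{thm:nonconvex}
Let $d$ be a sufficiently large integer and $\eta\ge32\log d$. There are a horizon $T\le\eta^2d^2$ and a finite class $\R$, with one context and $d^2$ actions, such that
\[
\log|\R|\le Cd\log d,\qquad\du(T)\le CdL\log d,
\]
and every algorithm has $\E\Reg_{\rm RF}(T)\ge c\,\eta d^2/\log d$ for some $R^\star\in\R$.
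\end{theorem}

\section{KL-Regularized Contextual Bandits with Preference Feedback}\label{sec:pf}

\subsection{General Preference Model}
Two new difficulties arise. The opponent's best response depends on the estimation errors, and the regret does not directly control its divergence from $\ps$. We handle this by mixing an older policy into play, which ties the best response to a fixed distribution. The second action must also cover almost every possible response. We achieve this by reweighting in the manner of \citet{clarkson}.

\paragraph{\texttt{GP-LMD} Algorithm.}
Let $\eta\ge1$ and $T\ge2$, so that $\theta=1$. Let $\ell=\lceil\log_2T\rceil$ and $\mathcal T=\{2^{-1},\dots,2^{-\ell}\}$. Run Algorithm~\ref{alg} on the class $\mathcal P$, whose points are triples $(x,a,b)$, with $\epsilon=0$ and $M=\lceil72\kappa+10\log T\rceil$. Write $\widehat P_k$ for the estimates and make four changes.
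\begin{enumerate}
\item Use $V_k(\pi)=\min_qJ_{\widehat P_k}(\pi,q)-\ip{\pi}{w_k}$. The update is still a separate concave problem for each context.
\item In batch $j\in I_k$, draw the first action from $\widetilde\pi_j=\frac{31}{32}\pi_j+\frac1{32}\bar\pi_{k-1}$. Here $\bar\pi_k$ averages the policies $\widetilde\pi_j$, $j\in I_k$, and $\bar\pi_{-1}=\pr$.
\item In each round, draw $\tau$ uniformly from $\mathcal T$ and draw the second action from
\[
q_j^\tau(b\mid x,a)\ \propto\ \pr(b\mid x)\,2^{\#\{i\in I_k:\ i<j,\ \lev_i(x,a,b)>\tau\}}.
\]
\item Let $p_j^\tau(x,a)$ be the probability under $q_j^\tau(\cdot|x,a)$ that $\lev_j(x,a,b)>\tau$. Set $g_j=\max\{2^{-\ell},\max_{\tau\in\mathcal T}2\tau p_j^\tau\}$.
\end{enumerate}

\begin{theorem}[General preferences]\label{thm:gp}
Under Assumption~\ref{as:gp}, for $\eta\ge1$ and $T\ge2$, \texttt{GP-LMD} satisfies
\[
\E\Reg_{\rm GP}(T)\le C(\eta+L)\,L^2\,\de(T),
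\]
where $\de$ is computed for $\mathcal P$. If $\mathcal P$ has affine dimension $d$, then $\de(T)\le d$. The lower bound of Corollary~\ref{cor:lin} holds for some such $\mathcal P$.
\end{theorem}

\subsection{Bradley--Terry Model}
Fix an action $a_0$, and let $\mathcal P_0$ be the convex hull of the functions $(x,a)\mapsto\sigma(R(x,a)-R(x,a_0))$, $R\in\R$.

\begin{corollary}\label{cor:bt}
For all $\eta>0$, some algorithm has $\E\Reg_{\rm BT}(T)\le C\eta L\,\de(T)$, where $\de$ is computed for $\mathcal P_0$.
\end{corollary}
For tabular rewards this is $O(\eta|\X|K\log T)$. It does not settle linear BT rewards, for which $\mathcal P_0$ can have dimension far above $d$.

\section{Conclusion}
For convex classes, KL-regularized regret is governed by the sum of an exploration cost at scale $1/\eta$ and a regression cost. For general classes, the two costs can multiply. We have not determined the rate for linear Bradley--Terry rewards or proved high-probability versions of our bounds. Theorem~\ref{thm:char} also leaves a logarithmic gap in the scale, and it is uninformative when the star number is infinite.

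\appendix

\section{Notations}
Let $k_T$ be the last epoch that starts by round $T$. Gaps are nonnegative, so we may let this epoch run to its end. If $k_T\ge1$, then $M(2^{k_T}-1)<T$, and so $M2^{k_T}\le2T$. Sums over $k$ and $j$ range over epochs $0,\dots,k_T$ and their batches. For $j\in I_k$ we use the following symbols.

\begin{center}\small
\begin{tabular}{ll}
\toprule
$G_j$, $\bar G_k$ & Gap of the policy played in batch $j$, and its average over $I_k$; $\bar G_{-1}=0$.\\
$\delta_j$ & $V_k(\ps)-V_k(\pi_j)$.\\
$W_k$ & $\ip{\ps}{w_k}$.\\
$\omega_j$ & $2^{j/M}$, which lies in $(2^k,2^{k+1}]$.\\
$U_k(z)$ & $U_{1,\epsilon}(z;\bigcup_{j\in I_k}S_j)$.\\
$\E_k$ & Expectation given all data before epoch $k$ and the queries $(S_j)_{j\in I_k}$; $\E_{-1}=\E$.\\
\bottomrule
\end{tabular}
\end{center}
The queries of epoch $k$ never use the feedback of that epoch. Under $\E_k$, its noise variables are therefore independent, centered and $1$-sub-Gaussian, while $w_{k+1}$ and $\bar\pi_k$ are fixed.

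\section{Useful Properties of Gibbs Policies}
The Gibbs variational principle and $\log y\le y-1$ give, for bounded $u$,
\begin{equation}\label{eq:dv}
\ip{\pi}{u}\le D(\pi\|\rho)+\ip{\rho}{e^u-1}.
\end{equation}
In both the RF and GP models, $\ps\propto\pr e^{\eta u}$ for some $u$ with values in $[0,1]$. Let $D_0:=D(\ps\|\pr)$. By the Jensen and Pinsker inequalities, $D_0\le\eta\ip{\ps-\pr}{u}\le\eta\min\{1,\sqrt{D_0}\}$. Thus $D_0\le\eta\theta$.

In the GP model, let $q_\pi$ minimize $J_{P^\star}(\pi,\cdot)$. The variational principle gives
\begin{equation}\label{eq:gp1}
J_{P^\star}(\pi,q)=\tfrac12-G(\pi)+\eta^{-1}D(q\|q_\pi).
\end{equation}
Since $q_{\ps}=\ps$ and $J_{P^\star}(\pi,q)=1-J_{P^\star}(q,\pi)$, it follows that
\begin{equation}\label{eq:gp2}
\eta^{-1}D(\pi\|\ps)=\tfrac12-J_{P^\star}(\pi,\ps)\le G(\pi)=\eta^{-1}D(\pi\|q_\pi).
\end{equation}
The last identity is also used by \citet{whw}. In both models $G$ is convex, so $G(\bar\pi_k)\le\bar G_k$. In particular, the extra rounds of Algorithm~\ref{alg} at most double the regret.

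\section{Proofs for Section~\ref{sec:rf}}

\subsection{Proof of Lemma~\ref{lem:point}}
Fix $z$ and let $U=U_{1,\epsilon}(z;S)$. Write $h_S$ for the vector of values of $h$ on $S$. Every $h\in\mathcal H$ satisfies $h(z)\le\epsilon+U+U\|h\|_S$. As $\mathcal H$ is convex and the Euclidean ball is compact, the minimax theorem gives
\[
\min_{\|v\|_2\le U}\ \sup_{h\in\mathcal H}\{h(z)-v^\top h_S\}=\sup_{h\in\mathcal H}\{h(z)-U\|h\|_S\}\le\epsilon+U.
\]
For the minimizing $v$, the numbers $f(z)-v^\top f_S$, $f\in\F$, lie in an interval of length $\epsilon+U$. Let $m$ be its midpoint and $r$ the vector of observations. Define $\bar f(z)$ as $m+v^\top r$ clipped to $[0,1]$.

The variable $Y=v^\top(r-f^\star_S)$ is $U$-sub-Gaussian, and $(|\bar f(z)-f^\star(z)|-\epsilon)_+^2\le U^2/2+2Y^2$. Since $\E e^{Y^2/(4U^2)}\le\sqrt2$, the expectation in the lemma is at most $e^{1/16}\sqrt2\le e$. \qed

\subsection{Proof of Lemma~\ref{lem:com}}
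Put $u=\kappa\xi$ and $v=\kappa w$. By \eqref{eq:dv} applied to $u-v$, the supremum is at most $\kappa^{-1}\ip{\rho}{e^{u-v}-1-u}$. It suffices to show $\E[e^{u-v}-1-u]\le v$ at each point.

If $w=1$, then $|u|\le v$ and $e^{u-v}-1-u\le-u\le v$. If $w=0$, then $u=0$ almost surely. Otherwise put $y=u^2/v$, so that $\E e^y\le e$. We use $e^u-1-u\le\frac12u^2e^{|u|}$, $|u|-v\le y/4$ and $-(1+u)\le u^2/4$ to get
\[
e^{u-v}-1-u=e^{-v}(e^u-1-u)-(1-e^{-v})(1+u)\le\tfrac34u^2e^{y/4}=v\cdot\tfrac{3y}4e^{y/4}\le v\,e^{y-1}.
\]
The last step is $s\le e^{s-1}$ with $s=3y/4$. Taking expectations finishes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:eff}}
The next two lemmas apply to both \texttt{RF-LMD} and \texttt{GP-LMD}.

\begin{lemma}[Leverage]\label{lem:lev}
(i) Let $1\le k\le k_T$ and $j\in I_k$. If $z$ is a fresh draw from the query distribution of batch $j$, then $\E\lev_j(z)\le3\de(T,\epsilon)/2^k$.

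(ii) For all $k$ and $z$, either $U_k(z)=0$ or $U_k(z)^{-2}\ge\sum_{j\in I_k}(\lev_j(z)^{-1}-1)$.
\end{lemma}
\begin{proof}
(i) Given the past, the points of $S'=S_j+z$ are i.i.d. Hence
\[
(2^k+1)\,\E\lev_j(z)=\E\sum_{z'\in S'}U^2_{1/M,\epsilon}(z';S').
\]
Let $S''$ contain $M$ copies of each point of $S'$. The sum on the right equals $\sum_{z'\in S''}U^2_{1,\epsilon}(z';S'')$, and $|S''|\le3T$.

(ii) If $h\in\mathcal H$ and $|h(z)|>\epsilon$, then $1/M+\|h\|_{S_j}^2\ge h(z)^2(\lev_j(z)^{-1}-1)$ by the definition of $\lev_j$. Sum over $j\in I_k$.
\end{proof}

\begin{lemma}[Mirror descent]\label{lem:md}
Suppose there are numbers $\zeta_k\ge0$ such that, for all $k\le k_T$ and $j\in I_k$,
\begin{equation}\label{eq:step}
\E G_j\le2\,\E[\delta_j+5W_k]+\tfrac18\E\bar G_{k-1}+\zeta_k.
\end{equation}
Then
\[
\E\Reg(T)\le C\theta\Big(M+\sum_j\omega_j\E\ip{\pi_j}{g_j}\Big)+CM\sum_k2^k\zeta_k.
\]
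\end{lemma}
\begin{proof}
Let $\Phi$ be the objective maximized by $\pi_j$, and let $D_j=D(\ps\|\pi_j)$. At each context, $\Phi$ is a smooth concave function plus $(M+1)/\eta$ times the Shannon entropy. First-order optimality gives $\Phi(\ps)\le\Phi(\pi_j)-\frac{M+1}\eta D_j$. Since $0\le40\theta\eta g_{j-1}/M\le1$, inequality \eqref{eq:dv} gives
\[
40\theta\ip{\pi_j}{g_{j-1}}-\tfrac M\eta D(\pi_j\|\pi_{j-1})\le80\theta\ip{\pi_{j-1}}{g_{j-1}}.
\]
Together these yield
\[
\delta_j+40\theta\ip{\ps}{g_{j-1}}\le80\theta\ip{\pi_{j-1}}{g_{j-1}}+\tfrac M\eta D_{j-1}-\tfrac{M+1}\eta D_j.
\]
Multiply by $\omega_j$ and sum. Because $2^{1/M}\le1+1/M$, the divergence terms sum to at most $2MD_0/\eta\le2M\theta$. For $k<k_T$, the bound $w_{k+1}\le2\theta\bar g_k$ gives
\[
5\sum_{j\in I_{k+1}}\omega_jW_{k+1}\le40\theta\,2^k\sum_{j\in I_k}\ip{\ps}{g_j}\le40\theta\sum_{j\in I_k}\omega_{j+1}\ip{\ps}{g_j}.
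\]
Also $5\sum_{j\in I_0}\omega_jW_0\le10M\theta$. Therefore
\[
\sum_k\sum_{j\in I_k}\omega_j(\delta_j+5W_k)\le12M\theta+160\theta\sum_j\omega_j\ip{\pi_j}{g_j}.
\]
Now multiply \eqref{eq:step} by $\omega_j$ and sum. Since $\sum_{j\in I_k}\omega_j\bar G_{k-1}\le4\sum_{j\in I_{k-1}}\omega_jG_j$, the terms with $\bar G$ total at most half of the left side and can be absorbed. Finally, $\Reg(T)\le2\sum_j\omega_jG_j$.
\end{proof}

We verify \eqref{eq:step} for \texttt{RF-LMD}, treating both values of $\epsilon$ at once. Let $j\in I_k$ and $\xi=\widehat R_k-R^\star$. By the definition of $V_k$,
\begin{equation}\label{eq:dec}
G_j=\delta_j+W_k+\ip{\pi_j-\ps}{\xi}-\ip{\pi_j}{w_k}.
\end{equation}
For $k\ge1$, let $R'$ be $R^\star$ clipped to $[\bar R_k-\epsilon,\bar R_k+\epsilon]$. Put $\xi_1=R'-R^\star$ and $\xi_2=\widehat R_k-R'$. Then $|\xi_1|=(|\bar R_k-R^\star|-\epsilon)_+$. If $\epsilon=0$, then $\xi_2=0$. Otherwise $|\xi_2|\le\min\{1/\kappa,|\check R_k-R^\star|\}$. For $k=0$, put $\xi_1=\xi$ and $\xi_2=0$.

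The pair $(\xi_1,w_k)$ satisfies \eqref{eq:cond} under $\E_{k-1}$. Indeed, if $w_k(z)=\theta$, then either $w_k(z)=1$ or $\kappa\xi_1(z)^2/w_k(z)\le1$. Otherwise $\bar g_{k-1}(z)<1/2$. Lemma~\ref{lem:lev}(ii), the convexity of $1/y$ and $\theta M\ge72\kappa$ then give
\begin{equation}\label{eq:72}
U_{k-1}^2(z)\le2\bar g_{k-1}(z)/M\le w_k(z)/(72\kappa),
\end{equation}
and Lemma~\ref{lem:point} applies.

Use Lemma~\ref{lem:com} for $\xi_1$ with $\rho=\ps$. For $\xi_2$, use \eqref{eq:dv} and $e^u-1-u\le u^2$ on $[-1,1]$, which give $\ip{\pi_j-\ps}{\xi_2}\le\kappa^{-1}D(\pi_j\|\ps)+\kappa\ip{\ps}{\xi_2^2}$. Since $\kappa^{-1}D(\pi_j\|\ps)=G_j/32$, identity \eqref{eq:dec} yields
\begin{equation}\label{eq:rf}
\tfrac12\E G_j\le\tfrac{15}{16}\E G_j\le\E[\delta_j+2W_k]+\kappa\,\E\ip{\ps}{\xi_2^2}.
\end{equation}
Write $d'=\de(T,\epsilon)$. By Lemma~\ref{lem:lev}(i), $g_j\le1$ and $\theta M\le C\eta$,
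\begin{equation}\label{eq:sum}
\theta\Big(M+\sum_j\omega_j\E\ip{\pi_j}{g_j}\Big)\le C\eta\sum_k\min\{2^k,3d'\}\le C\eta\,d'\log(2+T/d').
\end{equation}
For $\epsilon=0$, inequality \eqref{eq:rf} gives \eqref{eq:step} with $\zeta_k=0$. Lemma~\ref{lem:md} and \eqref{eq:sum} prove the theorem. \qed

\subsection{Proof of Corollary~\ref{cor:lin}}
Let $\Pi$ be the orthogonal projection onto the span of $\{h_S:h\in\mathcal H\}$, which has dimension at most $d$. The $i$th point of $S$ satisfies $h(z_i)^2\le\Pi_{ii}\|h\|_S^2$. As $\operatorname{tr}\Pi\le d$, we get $\de(T)\le d$ and hence the upper bound. The lower bound is the next lemma with $k=d$ and $\gamma=\min\{1/4,1/\eta\}$.

\begin{lemma}[Cubes]\label{lem:cube}
Take $k$ equally likely contexts, two actions, uniform $\pr$, and Bernoulli rewards with means $\frac12+u_x$ and $\frac12-u_x$. Let $u$ range over $[-\gamma,\gamma]^k$, where $\gamma\le\min\{1/4,1/\eta\}$. Every algorithm has worst-case expected regret at least $c\eta k\log(1+T\gamma^2/k)$. The same holds in the GP model with $P^\star(x,1,2)=\frac12+u_x$.
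\end{lemma}
\begin{proof}
Under RF, $\ps(1|x)=\sigma(2\eta u_x)$. Under GP, $J_{P^\star}(\pi,q)=\frac12+J_{R^\star/2}(\pi)-J_{R^\star/2}(q)$, so $G$ is the RF gap for $R^\star/2$ and $\ps(1|x)=\sigma(\eta u_x)$. Both maps have slope at least $\eta/6$ on $[-\gamma,\gamma]$.

Clip the round-$t$ probability of action $1$ to the range of the map, and invert the map to obtain an estimator $\hat u_x$. By Pinsker's inequality, the gap in round $t$ is at least $\frac\eta{18k}\sum_x(\hat u_x-u_x)^2$. Draw the $u_x$ independently from the prior of Lemma~\ref{lem:vt}. Each round carries Fisher information at most $6/k$ about $u_x$, so $\E(\hat u_x-u_x)^2\ge(10/\gamma^2+6(t-1)/k)^{-1}$. Sum over $t$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:char}}

\begin{lemma}\label{lem:star}
If $\F$ is convex and $\epsilon>0$, then $\de(T,\epsilon)\le1+4\st(\epsilon)\log T$.
\end{lemma}
\begin{proof}
Fix $S=(z_i)$ with $|S|\le T$ and $\tau\in(0,1)$. Let $B_\tau=\{i:U^2_{1,\epsilon}(z_i;S)>\tau\}$. The set $\mathcal H$ is convex and contains $0$. After scaling down, each $i\in B_\tau$ therefore has $h_i\in\mathcal H$ with $|h_i(z_i)|=\epsilon$ and $\|h_i\|_S^2\le\epsilon^2/\tau$.

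Keep each index of $B_\tau$ independently with probability $\tau/2$. Given that $i$ is kept, Markov's inequality shows that the sum of $h_i(z_l)^2$ over the other kept indices is at most $\epsilon^2$ with probability at least $1/2$. The kept indices with this property form a star, so $\tau|B_\tau|/4\le\st(\epsilon)$. Thus
\[
\sum_iU^2_{1,\epsilon}(z_i;S)=\int_0^1|B_\tau|\,d\tau\le1+\int_{1/T}^1\frac{4\st(\epsilon)}\tau\,d\tau.\qedhere
\]
\end{proof}

\begin{lemma}[Regression]\label{lem:reg}
Suppose we observe $f^\star\in\F$, with independent centered $1$-sub-Gaussian noise, at $n$ i.i.d.\ points from an unknown law $\mu$. Some $[0,1]$-valued estimator satisfies
\[
\E\int(\check f-f^\star)^2d\mu\le C(1+\ft(n))\log(en)/n.
\]
\end{lemma}
\begin{proof}
We use exponential weights over a net, as in \citet{yb}. Let the data be $(z_i,r_i)_{i\le n}$ and let $z_{n+1}\sim\mu$ be the target. Let $\mathcal N\subset\F$ be a smallest $\gamma$-net in $L_2$ of the empirical measure of $z_1,\dots,z_{n+1}$, chosen as a function of that measure. Define
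\[
p_t(f)\propto\exp\Big(-\tfrac14\sum_{i\le t}(f(z_i)-r_i)^2\Big)\ \text{ on }\mathcal N,\qquad
\check f(z_{n+1})=\frac1{n+1}\sum_{t=0}^n\E_{f\sim p_t}f(z_{n+1}).
\]
For the analysis, add a label $r_{n+1}$. Let $Z_t$ be the average over $f\in\mathcal N$ of
\[
\exp\Big(-\tfrac14\sum_{i\le t}\big[(f(z_i)-r_i)^2-(f^\star(z_i)-r_i)^2\big]\Big).
\]
Write $h=f-f^\star$. Given all the points, the $i$th factor has mean at most $e^{-h(z_i)^2/8}\le1-h(z_i)^2/9$. By Jensen's inequality, $\E\log(Z_{t+1}/Z_t)\le-\frac19\E\,\E_{p_t}h(z_{t+1})^2$. Keeping only the net point closest to $f^\star$ gives $\E\log Z_{n+1}\ge-\E\log|\mathcal N|-(n+1)\gamma^2/4$.

Exchanging $z_{t+1}$ and $z_{n+1}$ changes neither $\mathcal N$ nor $p_t$. By convexity of the square, the risk is therefore at most $9\E\log|\mathcal N|/(n+1)+3\gamma^2$. Take $c\gamma=\sqrt{(\ft(n)+1)/n}$, with $c$ from Lemma~\ref{lem:mv}. Then $\fat(c\gamma)\le\ft(n)$, and that lemma gives the claim. If $\gamma\ge1$, the claim is trivial.
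\end{proof}

\paragraph{Part (a).}
The complexity measures of $\R$ are at most those of $\F$. Let $k\ge1$ and $\bar\pi=\bar\pi_{k-1}$. Pointwise, $\ps\le2\bar\pi+2(\sqrt{\ps}-\sqrt{\bar\pi})^2$. Also $\E_x\sum_a(\sqrt{\ps}-\sqrt{\bar\pi})^2\le D(\bar\pi\|\ps)\le\eta\bar G_{k-1}$. The two bounds on $|\xi_2|$ then give
\[
\kappa\ip{\ps}{\xi_2^2}\le2\kappa\ip{\bar\pi}{(\check R_k-R^\star)^2}+\tfrac1{16}\bar G_{k-1}.
\]
Apply \eqref{eq:rf}, and Lemma~\ref{lem:reg} with $n=M2^{k-1}\le T$. As $\ft$ is nondecreasing, \eqref{eq:step} holds with $\zeta_0=0$ and $\zeta_k=C\eta(1+\ft(T))L/(M2^k)$. There are at most $CL$ epochs. Lemma~\ref{lem:md}, \eqref{eq:sum} and Lemma~\ref{lem:star} prove (a).

\begin{lemma}[Stars]\label{lem:needle}
Let $\F$ be symmetric and convex. If $128\le s\le\st(4\Delta)$ and $\eta\Delta\ge4\log s$, then a problem with at most $s$ actions forces expected regret $c\min\{T\Delta,s/\Delta\}$.
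\end{lemma}
\begin{proof}
Take a star of size $s$ at scale $4\Delta$; necessarily $\Delta\le1/4$. Put $u_i=\Delta h_i/h_i(z_i)$. Symmetry and convexity give $\frac12+\frac12\mathcal H\subset\F$, so $\frac12+u_i\in\F$. We have $u_i(z_i)=\Delta$ and $\sum_{l\ne i}u_i(z_l)^2\le\Delta^2$. Hence at least half of the indices $l$ satisfy $\sum_iu_i(z_l)^2\le4\Delta^2$. Keep $m=\lceil s/2\rceil\ge64$ of them.

Use one context, the kept points as actions, uniform $\pr$, and Bernoulli rewards. Let $\mathbb P_i$ be the law under the reward $\frac12+u_i$ for kept $i$, and $\mathbb P_0$ the law under the reward $\frac12$. Under $\mathbb P_i$, the optimal value is at least $\frac12+\Delta-\eta^{-1}\log m\ge\frac12+\frac34\Delta$. Thus $G(\pi)\ge\frac34\Delta-\ip{\pi}{u_i}$.

At every action, the average of $u_i^2$ over $i$ is at most $4\Delta^2/m$, so the average of $u_i$ is at most $\Delta/4$. Also ${\rm KL}({\rm Ber}(\frac12)\|{\rm Ber}(\frac12+u))\le4u^2$ for $|u|\le\frac14$. After $t-1\le m/(512\Delta^2)$ rounds, the average of ${\rm KL}(\mathbb P_0\|\mathbb P_i)$ is therefore at most $1/32$, and the average total variation distance is at most $1/8$. As $|u_i|\le\Delta$, the average expected gap in round $t$ is at least $\frac34\Delta-\frac14\Delta-\frac28\Delta=\Delta/4$. Sum over these rounds.
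\end{proof}

\paragraph{Part (b).}
Suppose $k$ points are shattered at scale $\gamma$, with witnesses $f_y$. The functions $u_y=(f_y-f_{-y})/2$ lie in $\F-\frac12$ and satisfy $y_iu_y(z_i)\ge\gamma$. By the separation theorem, their convex hull contains the cube $[-\gamma,\gamma]^k$ on these points. In particular, $\fat(\gamma)\le\st(\gamma)$.

Let $k=\ft(T)$ and $\gamma=\sqrt{k/T}\le1/2$. If $\gamma>1/\eta$, then $k\le\fat(1/\eta)\le\st(1/\eta)\le T/\eta^2<k$, which is impossible. So $\gamma\le1/\eta$. Group the points into $\lfloor k/2\rfloor$ contexts with two actions each. Lemma~\ref{lem:cube} with radius $\gamma/2$ gives $\mathfrak M\ge c\eta\ft(T)$.

Now let $s=\st(16L/\eta)$. By convexity $\st$ is nonincreasing, so $s\le T/\eta^2\le T$. If $s\ge128$, Lemma~\ref{lem:needle} with $\Delta=4L/\eta$ gives $\mathfrak M\ge c\eta s/L$. If $s<128$, this bound follows from the previous paragraph. \qed

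\subsection{Proof of Corollary~\ref{cor:weak}}
For $\eta'\le\eta$, consider the problem with parameter $\eta'$ and reference policy proportional to $\pr^{\eta'/\eta}$. Up to a constant, its objective is the original one plus $(1/\eta'-1/\eta)$ times the expected entropy of $\pi$. The original regret therefore exceeds the new one by at most $(1/\eta'-1/\eta)T\log K$.

For the first claim, use Theorem~\ref{thm:eff} with $\eta'=\min\{\eta,\sqrt{T\log K/(\de(T)L)}\}$. For the second upper bound, use Theorem~\ref{thm:char}(a) with $64\eta'=\sqrt{T/(\st_T+1)}$. Then $\st(1/(64\eta'))\le\st_T$, and $\ft(T)\le\st_T$ because $\fat\le\st$. The lower bound is Lemma~\ref{lem:needle} with $s=\st_T\le T$ and $4\Delta=\sqrt{\st_T/T}$. \qed

\subsection{Proof of Theorem~\ref{thm:nonconvex}}
Use uniform $\pr$ and standard Gaussian noise, and set
\[
K=d^2,\qquad\Delta=\frac{4\log K}\eta\le\frac14,\qquad\beta=\frac\Delta{\sqrt d},\qquad T=\Big\lfloor\frac K{1000\Delta^2}\Big\rfloor.
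\]
Note that $T\beta^2\le d/1000$. Let $\mathcal C$ be a multiset of at most $(2K)^d$ vectors in $\{\pm1\}^K$ whose uniform law has $d$-wise independent uniform coordinates. One obtains it by taking one bit of each of $K$ values of a random polynomial of degree less than $d$ over a binary field of size in $[K,2K)$. For sign vectors $\chi_1,\dots,\chi_K$ chosen below, $\R$ consists of
\[
R_{i,y}(a)=\tfrac12+\Delta\mathbf 1\{a=i\}+\beta\chi_i(a)y(a),\qquad i\le K,\ y\in\mathcal C.
\]
We call $i$ the peak of $R_{i,y}$. Clearly $\log|\R|\le Cd\log d$.

\paragraph{Choice of signs.}
For a set $S$ of $m$ actions, join $i\ne i'$ by an edge if $\chi_iy$ and $\chi_{i'}y'$ differ at fewer than $m/4$ points of $S$ for some $y,y'\in\mathcal C$. Call the non-isolated vertices \emph{exceptional for $S$}. Let $m_0=\lceil32\log(K|\mathcal C|)\rceil$ and $n_0=\lceil32\log K\rceil$.

Draw the $\chi_i$ independently and uniformly. By Hoeffding's inequality, each edge is present with probability at most $|\mathcal C|^2e^{-m/8}$. Along a fixed forest these events are independent, because the products $\chi_i\chi_{i'}$ are. For $m\ge m_0$, the probability that some $S$ of size $m$ has a forest with $n_0$ edges is at most
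\[
K^m\big(K^2|\mathcal C|^2e^{-m/8}\big)^{n_0}\le K^me^{-mn_0/16}\le K^{-m}.
\]
These bounds sum to less than one. A graph with $2n_0$ non-isolated vertices contains a forest with $n_0$ edges. We can thus fix the signs so that every $S$ with $|S|\ge m_0$ has fewer than $2n_0$ exceptional vertices.

\paragraph{Eluder dimension.}
Fix actions $z_1,\dots,z_T$. Unless $z_t$ is the peak of exactly one member of a pair of functions, the pair differs by at most $2\beta$ at $z_t$. Such pairs contribute at most $4T\beta^2\le d$ in total. For the remaining pairs, the difference is at most $2\Delta$.

Say that the $n$th visit to an action has level $l$ if $2^l\le n<2^{l+1}$. This visit contributes at most $\min\{1,1/(n-1)\}\le2/n$, so each action contributes at most $2$ per level. Fix $l$ and rank the actions by the time of their $2^l$th visit. The first $m_0$ contribute at most $2m_0$.

For $m=m_0,2m_0,4m_0,\dots$, let $S$ hold the first $m$ actions and consider ranks in $(m,2m]$. Those exceptional for $S$ contribute at most $4n_0$. At a level-$l$ visit to any other one, each point of $S$ has been visited at least $2^l$ times. Each remaining pair also differs by at least $2\beta$ on at least $m/4$ points of $S$; here we use $\Delta\ge4\beta$. The visit thus contributes at most $4\Delta^2/(2^lm\beta^2)=4d/(2^lm)$, and all these visits contribute at most $4d$.

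Each level therefore contributes at most $2m_0+4(n_0+d)\log_2K\le Cd\log d$. There are at most $CL$ levels.

\paragraph{Regret.}
Let $\mathbb P_i$ be the law of the transcript under $R_{i,y}$ with $y$ uniform on $\mathcal C$. Let $\mathbb Q_i$ be its law when $s=\chi_iy$ is instead uniform on $\{\pm1\}^K$. Define $\mathbb Q_0$ in the same way with no peak. Then
\[
\frac{d\mathbb P_i}{d\mathbb Q_i}=\frac{\E_{s\sim\chi_i\mathcal C}\,e^{s^\top v}}{\E_{s\sim{\rm unif}}\,e^{s^\top v}},\qquad
v_a=\beta\sum_{t:a_t=a}\big(r_t-\tfrac12-\Delta\mathbf 1\{a=i\}\big).
\]
Under $\mathbb Q_i$ we have $v_a=\beta^2s_aN_a+\beta Y_a$, where $N_a$ counts the plays of $a$ and the noise sum $Y_a$ has $\E Y_a^2=\E N_a$. Since $\min\{1,v_a^2\}\le2\beta^2N_a+2\beta^2Y_a^2$, we get $\E\sum_a\min\{1,v_a^2\}\le4T\beta^2\le d/250$. With probability at least $0.968$, this sum is at most $d/8$.

Fix such a $v$. Condition on the signs at the at most $d/8$ coordinates with $|v_a|>1$, which have the same law in the numerator and the denominator. Let $X$ be the sum of $s_av_a$ over the other coordinates, and let $p=\lceil d/4\rceil$. The first $2p-1$ moments of $X$ agree under the two laws. A Taylor polynomial of odd degree lies below the exponential, and $\E_{\rm unif}X^{2n}/(2n)!\le(d/16)^n/n!$. Hence
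\[
\E_{\chi_i\mathcal C}\,e^X\ge\E_{\rm unif}\,e^X-\sum_{n\ge p}\frac{(d/16)^n}{n!}\ge\big(1-2^{-d/4}e^{d/8}\big)\E_{\rm unif}\,e^X,
\]
where we used $\E_{\rm unif}e^X\ge1$. For large $d$ this gives ${\rm TV}(\mathbb P_i,\mathbb Q_i)\le0.04$.

Conditioning on $s$ shows that the average over $i$ of ${\rm KL}(\mathbb Q_0\|\mathbb Q_i)$ is at most $T\Delta^2/(2K)\le1/2000$. The average of ${\rm TV}(\mathbb P_i,\mathbb Q_0)$ is thus at most $0.06$. On average over $i$, the expected fraction of plays of the peak is at most $1/K+0.06\le1/4$.

Comparing with the point mass at $i$ gives $G(\pi)\ge\frac34\Delta-2\beta-\Delta\pi(i)$. The average regret is at least $T(\Delta/2-2\beta)\ge T\Delta/4\ge c\eta d^2/\log d$. \qed

\section{Proofs for Section~\ref{sec:pf}}

\subsection{General Preference Model}
We prove Theorem~\ref{thm:gp} by verifying \eqref{eq:step}. Fix $j\in I_k$. Write $w=w_k$, $W=W_k$, $\bar\pi=\bar\pi_{k-1}$, $\bar q=q_{\bar\pi}$ and $J=J_{P^\star}$. In Steps 1--3, $\E$ means $\E_{k-1}$, under which all these objects are fixed.

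\paragraph{Step 1: Almost all responses are covered.}
Fix $(x,a)$ with $w(x,a)<1$. Then $k\ge1$, and $\bar g:=\bar g_{k-1}(x,a)=w(x,a)/2$ lies in $[2^{-\ell},1/2)$. Choose $\tau\in\mathcal T$ with $\bar g\le\tau\le2\bar g$. The average of $p_i^\tau(x,a)$ over $i\in I_{k-1}$ is at most $1/2$. Let $N(b)=\#\{i\in I_{k-1}:\lev_i(x,a,b)>\tau\}$. The normalizing constants of $q_i^\tau$ telescope, so
\[
\E_{b\sim\pr(\cdot|x)}2^{N(b)}=\prod_{i\in I_{k-1}}\big(1+p_i^\tau(x,a)\big)\le(3/2)^M.
\]
Call $(x,a,b)$ \emph{bad} if $N(b)>3M/4$. The bad responses have $\pr$-mass at most $(3/2)^M2^{-3M/4}\le e^{-M/10}\le e^{-\eta}/T$. For every other $b$, Lemma~\ref{lem:lev}(ii) gives
\[
U_{k-1}^2(x,a,b)\le8\tau/M\le w(x,a)/(9\kappa).
\]
Let $\xi$ equal $0$ on bad triples and $\widehat P_k-P^\star$ elsewhere. By Lemma~\ref{lem:point}, the pairs $(\pm\xi,w)$ satisfy \eqref{eq:cond} on $\X\times\A^2$.

Define $V'$ like $V_k$, with $P^\star+\xi$ in place of $\widehat P_k$. Both payoffs take values in $[0,1]$, so both minimizing responses are at most $e^\eta\pr$. Hence $|V'-V_k|\le1/T$, and $\delta':=V'(\ps)-V'(\pi_j)\le\delta_j+2/T$. Write $\xi(\pi,q)=\ip{\pi\otimes q}{\xi}$ and $\xi_0=\xi(\ps,\ps)$.

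\paragraph{Step 2: A bound against any response.}
Let $\hat q$ be the minimizer in $V'(\ps)$. By \eqref{eq:gp1},
\[
V'(\ps)=\tfrac12+\eta^{-1}D(\hat q\|\ps)+\xi(\ps,\hat q)-W.
\]
Lemma~\ref{lem:com}, applied to $-\xi$ with $\rho=\ps\otimes\ps$, gives $\E V'(\ps)\ge\frac12+\E\xi_0-3W$.

Let $q$ be any random policy and $q_0$ any fixed policy with full support. By the definition of $V'$,
\[
\tfrac12-J(\pi_j,q)\le\tfrac12-V'(\ps)+\delta'+\xi(\pi_j,q)-\ip{\pi_j}{w}.
\]
Apply Lemma~\ref{lem:com} with $\rho=\ps\otimes q_0$, and put $X=\E\delta'+4W$. This gives
\begin{equation}\label{eq:any}
\E\big[\tfrac12-J(\pi_j,q)\big]\le X+\E[\xi(\ps,q_0)-\xi_0]+\kappa^{-1}\E\big[D(\pi_j\|\ps)+D(q\|q_0)\big].
\end{equation}
For $q=q_0=\ps$, the left side is $\eta^{-1}\E D(\pi_j\|\ps)$ by \eqref{eq:gp2}. Hence $X\ge0$ and $\kappa^{-1}\E D(\pi_j\|\ps)\le X/31$.

\paragraph{Step 3: Mixing controls the best response.}
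Take $q_0=\bar q$, and let $l(x)=\|\bar q(\cdot|x)-\ps(\cdot|x)\|_1$. The triangle inequality through $\bar\pi$, Pinsker's inequality and \eqref{eq:gp2} give $\E_xl(x)^2\le8\eta G(\bar\pi)$. For each $(x,a)$,
\[
l(x)\max_b\E|\xi(x,a,b)|\le2w(x,a)+l(x)^2/(8\kappa).
\]
If $w(x,a)=1$, this holds because $l\le2$. Otherwise \eqref{eq:cond} and Jensen's inequality give $\E|\xi|\le\sqrt{w/\kappa}$, and the bound follows from AM--GM. Averaging over $x\sim\nu$ and $a\sim\ps$ yields
\[
\E[\xi(\ps,\bar q)-\xi_0]\le2W+G(\bar\pi)/32.
\]
Now let $q=q_{\widetilde\pi_j}$. By the concavity of $J(\cdot,q)$, identity \eqref{eq:gp1} and $\kappa=32\eta$,
\[
G_j\le\tfrac{31}{32}\big[\tfrac12-J(\pi_j,q)\big]+\tfrac1{32}G(\bar\pi)-\kappa^{-1}D(q\|\bar q).
\]
The last term absorbs the term $D(q\|q_0)$ in \eqref{eq:any}. We conclude that
\[
\E G_j\le2X+2W+\tfrac1{16}G(\bar\pi)\le2(\E\delta_j+5W)+\tfrac1{16}G(\bar\pi)+4/T.
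\]

\paragraph{Step 4: Summation.}
Since $G(\pr)\le1/2$, inequality \eqref{eq:step} holds with $\zeta_0=3$ and $\zeta_k=4/T$ for $k\ge1$. Thus $M\sum_k2^k\zeta_k\le CM$. By Markov's inequality,
\[
g_j(x,a)\le\frac1T+2\sum_{\tau\in\mathcal T}\E_{b\sim q_j^\tau}\lev_j(x,a,b).
\]
As $\pi_j\le2\widetilde\pi_j$, Lemma~\ref{lem:lev}(i) gives $\E\ip{\pi_j}{g_j}\le1/T+12\ell\,\de(T)/2^k$ for $k\ge1$. For $k=0$ we use $g_j\le1$. Lemma~\ref{lem:md} now gives $\E\Reg_{\rm GP}(T)\le CML^2\de(T)$, and $M\le C(\eta+L)$. The statements about affine dimension $d$ follow from the proof of Corollary~\ref{cor:lin}. \qed

\subsection{Bradley--Terry Model}
To prove Corollary~\ref{cor:bt}, always play $b_t=a_0$. Let $R^\circ(x,a)=\frac12(1+R^\star(x,a)-R^\star(x,a_0))$, which lies in $[0,1]$. The BT gap is twice the RF gap for the reward $R^\circ$ with parameter $2\eta$.

Run Algorithm~\ref{alg} with parameter $2\eta$ and $\epsilon=0$, computing leverages for $\mathcal P_0$. To estimate $R^\circ$, apply Lemma~\ref{lem:point} to $\mathcal P_0$, clip the result to $[\sigma(-1),\sigma(1)]$, and apply $p\mapsto\frac12(1+\sigma^{-1}(p))$. This map is $3$-Lipschitz on that interval, so the error $\xi$ satisfies $\E_{k-1}\exp(\xi^2/(72U_{k-1}^2))\le e$. By \eqref{eq:72}, condition \eqref{eq:cond} holds. The rest of the proof of Theorem~\ref{thm:eff} is unchanged. \qed

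\section{Auxiliary Lemmas}

\begin{lemma}[\citealp{mv}, Theorem 1]\label{lem:mv}
For every class $\F$ of $[0,1]$-valued functions, every probability measure $\mu$ and every $\gamma\in(0,1)$, the class has a $\gamma$-net in $L_2(\mu)$ of size at most $(2/\gamma)^{C\fat(c\gamma)}$.
\end{lemma}

\begin{lemma}[van Trees inequality; see \citealp{gl}]\label{lem:vt}
Let $u$ be drawn from the squared-cosine density on $[-\gamma,\gamma]$, whose Fisher information is at most $10/\gamma^2$. Suppose the data follow a smooth model with Fisher information at most $I$ for every $u$. Then every estimator satisfies $\E(\hat u-u)^2\ge(10/\gamma^2+I)^{-1}$.
\end{lemma}

\end{document}
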